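# ON THE COMPLEXITY OF THE EXISTENCE OF CONE-MAXIMAL POINTS IN NON-METRIZABLE LINEAR SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sterna-Karwat characterized the convex cones in a metrizable topological linear space for which every nonempty compact set has a maximal point, and left the non-metrizable case open. We prove that in two specific non-metrizable spaces no characterization can have lower quantifier complexity than the definition itself. In the free topological linear space over $[0,1]$, whose compact subsets are metrizable, the property is $\Pi^1_3$-complete for Borel cones. In the locally convex space $(\ell_\infty)^*$ with the weak* topology, it is $\Pi^2_3$-complete for cones defined by quantification over the reals. Each space contains an explicitly defined pointed cone for which the property is independent of ZFC, provided ZFC is consistent.

## 1. Introduction

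Let $Y$ be a real Hausdorff topological linear space and $C\subseteq Y$ a convex cone, and write $y\le y'$ when $y'-y\in C$. A point $e$ of a set $B$ is *maximal* in $B$ if every $y\in B$ with $e\le y$ also satisfies $y\le e$. We are concerned with the following property of $C$.

(M) Every nonempty compact subset of $Y$ has a maximal point.

A nonempty compact set without maximal points will be called an *obstruction*. All the cones constructed below are pointed, that is, $C\cap(-C)=\{0\}$.

Hartley [6] proved (M) for all convex cones in $\mathbb R^n$, Corley [3] for cones with pointed closure, and Borwein [2] for closed cones. Corley asked whether (M) always holds. Sterna-Karwat [13] derived it from the condition

(∗) $C\cap L$ is a linear subspace whenever $L$ is a closed subspace and $\overline{C\cap L}$ is linear.

She also showed that (∗) is necessary in metrizable spaces, where its failure produces an obstruction consisting of a convergent sequence and its limit. She asked whether it is necessary in general. For later work on cones that ensure existence, see [5, 9, 12, 14].

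Taken literally, her question has an easy negative answer, for which we claim no novelty. Give the space of finitely supported sequences its finest locally convex topology. Compact sets are then finite dimensional, so every convex cone has (M). Yet the sequences whose last nonzero term is positive form, with $0$, a dense pointed cone. The substantial problem is to find a condition that does for arbitrary spaces what (∗) does for metrizable ones.

We show that there is no such condition, in the following sense. Property (M) has the form "for every $B$ there is $e$ such that for every $y$ …", whereas (∗) needs fewer alternations of quantifiers (Remark 2.1). In two spaces we prove that *every* statement of the form $\forall\exists\forall$, about objects of the appropriate size, is equivalent to (M) for a simply defined cone.

The first space is the free topological linear space over $[0,1]$ (Theorem 2.1). It is $\sigma$-compact and its compact sets are metrizable, but it is not locally convex. The second is $(\ell_\infty)^*$ with the weak* topology (Theorem 2.2). In both, the three quantifiers cannot be reduced, and Corley's question for a single explicit cone can be undecidable (Corollaries 2.1 and 2.2). Small test sets fail as well. In the first space a cone may have only uncountable obstructions, and in the second only obstructions of cardinality $2^{\mathfrak c}$.

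These results do not exclude criteria for narrower classes of spaces or cones, nor reformulations of the same complexity. Exact conditions have been given for general binary relations (see Quartieri [11]). Our theorems show that, in the two spaces, any exact condition retains the full complexity of the definition even for cone orderings.

Using complexity to rule out characterizations is a standard method of descriptive set theory [1, 8]. The nested blocks of our first construction resemble the trees used to build weak* derived sets of high order [10].

## 2. Results

We work in ZFC and write $\mathbb N=\{0,1,\dots\}$ and $\Delta=2^{\mathbb N}$. The Dirac measure at $k$ is $\delta_k$.

For a compact metrizable space $K$, let $V(K)$ be the space of finitely supported signed measures on $K$. Let $V_N(K)$ consist of those with at most $N$ atoms and variation at most $N$. This set is weak* compact and metrizable. Call a subset of $V(K)$ closed if its trace on each $V_N(K)$ is weak* closed. This is a Hausdorff linear topology, in which every compact set lies in some $V_N(K)$. It makes $V(K)$ the free topological linear space over $K$ [4].

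Put $V=V([0,1])$. Points, sequences and closed subsets of $V$ are coded by reals, a closed set being coded by its sequence of traces. A family of cones $(C_a)_{a\in\Delta}$ is *Borel* if $\{(a,y):y\in C_a\}$ is Borel. The projective classes $\Sigma^1_n,\Pi^1_n$ are the boldface ones [8].

Let $ba=(\ell_\infty)^*$, with the weak* topology. Its points, its closed subsets and its $\mathbb R$-indexed families of points are coded by sets of reals. Call a formula about sets of reals *elementary* if its quantifiers range only over integers and reals, or equivalently over real sequences. It is $\Pi^2_n$ (respectively $\Sigma^2_n$) if it is an elementary formula preceded by $n$ alternating quantifiers over sets of reals, the first being $\forall$ (respectively $\exists$). A family of cones $(C_a)_{a\subseteq\mathbb R}$ in $ba$ is *elementary* if the relation $y\in C_a$ is.

**REMARK 2.1.** For Borel families in $V$, (M) is $\Pi^1_3$ and (∗) is $\Pi^1_2$. For elementary families in $ba$, (M) is $\Pi^2_3$ and (∗) is $\Pi^2_1$.

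**PROOF.** For (M), count the quantifiers in the definition.

Condition (∗) fails exactly when some set $G\subseteq C$ satisfies $-G\subseteq\overline G$ and $-G\not\subseteq C$. In one direction take for $G$ a suitable dense subset of $C\cap L$. In the other take for $L$ the closed convex cone generated by $G$.

In $V$ we may take $G$ countable, and "every closed set containing $G$ contains $-G$" is $\Pi^1_1$. In $ba$ we may index $G$ by $\mathbb R$, and then $-G\subseteq\overline G$ is elementary. ■

Our main results say that the bounds for (M) are attained.

**THEOREM 2.1.** *For every $\Pi^1_3$ set $P\subseteq\Delta$ there is a Borel family of pointed convex cones $C_a\subseteq V$ such that $C_a$ has (M) if and only if $a\in P$. No $C_a$ has a countable obstruction.*

**THEOREM 2.2.** *For every $\Pi^2_3$ formula $\varphi(a)$ there is an elementary family of pointed convex cones $C_a\subseteq ba$ such that $C_a$ has (M) if and only if $\varphi(a)$ holds. No $C_a$ has an obstruction of cardinality less than $2^{\mathfrak c}$.*

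Both proofs use cones whose generators move mass along a circuit with infinitely many steps. At the limit points of the circuit, further movement may be permitted or forbidden. We show that compactness forces mass into the forbidden points, if there are any.

We begin with the circuit for Theorem 2.1. Fix a dense sequence $(q_n)$ in $\Delta$. Topologize the disjoint union $X=\mathbb N\cup\Delta$ by identifying $n$ with $(1/(n+1),q_n)$ and $q$ with $(0,q)$ in $\mathbb R\times\Delta$. Then $X$ is compact, and each $q\in\Delta$ is the limit of an increasing sequence of integers.

Let $T$ be the one-point compactification, by a point $\infty$, of the disjoint union of the spaces $X^\ell$, $\ell\ge1$. Well-order $S=\bigcup_{\ell\ge1}\mathbb N^\ell\subseteq T$ first by length and then lexicographically, and let $o=\min S$.

A *block of rank $r$* is a clopen set $J=\{u\}\times X^r\subseteq T$, where $u$ is a finite, possibly empty, sequence of integers. The set $J\cap S$ is an interval of $S$. We write $\min J$ for its first element and $J^+$ for the first element of $S$ beyond it. If $r\ge1$, put
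$$J_x=\{u\}\times\{x\}\times X^{r-1}\qquad(x\in X).$$
The blocks $J_n$, $n\in\mathbb N$, are the *children* of $J$, and the sets $J_q$, $q\in\Delta$, are its *ends*. The ends of all the blocks partition $T\setminus(S\cup\{\infty\})$.

For $k\in T$ define $k^+\in S$ as follows. If $k\in S$, it is the successor of $k$. If $k$ lies in an end of $J$, it is $J^+$. Finally $\infty^+=o$. For $s=(s_1,\dots,s_\ell)\in S$ put
$$T_s=\{k\ne\infty:k^+\le s\}.$$
This is the union of the blocks $X^j$ with $j<\ell$ and the blocks $\{(s_1,\dots,s_{i-1},n)\}\times X^{\ell-i}$ with $i\le\ell$ and $n<s_i$. Hence $T_s$ is clopen, and
$$J_n=T_{\min J_{n+1}}\setminus T_{\min J_n}.\tag{1}$$

Let $K=\Delta\times T$, and call $\{z\}\times T$ the *fibre* over $z$. Given $A\subseteq\Delta\times\Delta$, with sections $A_z$, let $C_A\subseteq V(K)$ be the convex cone generated by the vectors
$$\delta_{(z,k^+)}-\delta_{(z,k)},$$
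where either $k\in S\cup\{\infty\}$, or $k$ lies in an end $J_q$ with $(z,q)\in A$.

No nontrivial positive combination of these generators vanishes. Indeed, if some $k\notin S$ occurs, then $(z,k)$ receives negative mass. Otherwise the largest $k^+$ that occurs receives positive mass. So $C_A$ is pointed.

A function $g:S\to[0,\infty)$ *covers* a block $J$ if $g>0$ on $J\cap S$. Its *number of changes* on a set is the supremum of those $n$ for which the set contains elements $s^0<\dots<s^n$ of $S$ with $g(s^i)\ne g(s^{i+1})$ for all $i<n$.

**LEMMA 2.1.** *Let $(g_t)_{t\le\tau}$ be a nondecreasing transfinite sequence of functions $S\to[0,\infty)$. Suppose that $g_0=0$, that each $g_{t+1}-g_t$ has finite support, and that $g_t=\sup_{t'<t}g_{t'}$ at limit ordinals. Suppose also that each $g_t$ has at most $d$ changes on $S$, and that $g_\tau$ covers a block of rank $r>d$.*

*Then there are a block $J$ with $r-d<\operatorname{rank}J\le r$, a number $c>0$, and strictly increasing ordinals $t_n<\tau$, defined for all large $n$, such that $g_{t_n}$ has a constant value $a_n\ge c$ on $\{s\in J\cap S:s\le\min J_n\}$ and vanishes on $J_k\cap S$ for all $k>n$.*

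**PROOF.** Let $J$ be a block of positive rank covered by $g_\tau$. Let $m(J)$ be the largest number of changes on $J$ of a function $g_t$ that does not cover $J$. The first $g_t$ that is nonzero on the infinite set $J\cap S$ has finite support there. Hence $1\le m(J)\le d$. Also $m(J_n)\le m(J)$ when $\operatorname{rank}J\ge2$.

Start from the given block, and pass to a child with smaller $m$ as long as there is one. After at most $d-1$ steps we reach a block $J$, of rank at least $r-d+1\ge2$, with $m(J_n)=m(J)$ for every $n$.

Choose $t_n<\tau$ such that $g_{t_n}$ does not cover $J_n$ and has $m(J)$ changes on $J_n$. It has no further changes on $J$. It therefore equals a constant $a_n$ on the part of $J\cap S$ up to and including $\min J_n$, and a constant $b_n$ on the part after $J_n$.

If $b_n>0$, then $g_{t_n}$ covers $J_k$ for all $k>n$, so $t_k<t_n$ for all $k>n$. There is no infinite decreasing sequence of ordinals, so $b_n=0$ for all $n$ from some $n_0$ on.

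For $n_0\le n<k$, the function $g_{t_n}$ vanishes on $J_k\cap S$ and $g_{t_k}$ does not. Thus $t_n<t_k$. Finally, for $n>n_0$ we have $a_n\ge\max_{J_{n_0}\cap S}g_{t_{n_0}}>0$. ■

**LEMMA 2.2.** *Let $B\subseteq V_N(K)$ be an obstruction for $C_A$. Let $d=2N$, $r>d$ and $y\in B$. Then there are $z\in\Delta$, a block $J$ with $r-d<\operatorname{rank}J\le r$, and a finite set $F\subseteq A_z$ such that for each $q\in\Delta\setminus F$ some $y'\in B$ satisfies:*

(i) $(y'-y)(\{z\}\times J_q)>0$;

(ii) $(y'-y)(\{z'\}\times J'_{q'})=0$ *whenever $\operatorname{rank}J'>r$ and $(z',q')\notin A$.*

**PROOF.** I. We choose $y_t\in B$ for $t<\omega_1$. Put $y_0=y$, and take $y_{t+1}$ with $y_{t+1}-y_t\in C_A\setminus\{0\}$. At a limit ordinal $t$, let $y_t$ be the limit of the earlier points along some sequence of ordinals increasing to $t$. This is possible because $B$ is compact and metrizable. The measure $\mu_t=y_t-y$ has at most $d$ atoms and variation at most $d$.

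Write each step as a positive combination of generators. Let $g_t(z,s)$ be the total coefficient, in the steps before $t$, of the generators over $z$ with $k^+=s$. Call the fibre over $z$ *active* at $t$ if $g_t(z,\cdot)\ne0$. Let $\tau$ be the first $t$ at which some $g_t(z,\cdot)$ covers a block of rank $r$, and put $\tau=\omega_1$ if there is none.

We claim that, for countable $t\le\tau$, the function $g_t$ is finite, $\mu_t$ is carried by the active fibres, and
$$\mu_t(\{z\}\times T_s)=g_t(z,o)-g_t(z,s).\tag{2}$$
The corresponding identity holds for each generator, so the claim survives successor steps.

Suppose that the claim holds at some $t<\tau$. Each $g_t(z,\cdot)$ has a zero. Hence (2) shows that $g_t\le d$ and that every active fibre contains an atom of $\mu_t$. Active fibres remain active, so before a limit ordinal $t\le\tau$ at most $d$ fibres have been active altogether. Each set $\{z\}\times T_s$ has a clopen trace on the union of these fibres. The claim therefore passes to the limit.

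By (2), a difference between $g_t(z,s)$ and $g_t(z,s')$, where $s<s'$, requires an atom in $\{z\}\times(T_{s'}\setminus T_s)$. So $g_t(z,\cdot)$ has at most $d$ changes.

Moreover $\tau<\omega_1$. Otherwise, for positive summable weights $\varepsilon_s$, the real numbers $\sum_{z,s}\varepsilon_sg_t(z,s)$ would increase strictly through $\omega_1$ steps.

Take $z$ such that $g_\tau(z,\cdot)$ covers a block of rank $r$. Lemma 2.1 gives $J$, $c$, $t_n$ and $a_n$. Put $t^*=\sup_n t_n$, which is a limit ordinal with $t^*\le\tau$.

II. Fix any $z'$ and any block $J'$ of positive rank. Let $\nu_t$ be the measure on $X$ given by $\nu_t(\{x\})=\mu_t(\{z'\}\times J'_x)$. Since $J'$ is clopen, this operation is weak* continuous on measures carried by a fixed finite union of fibres.

Suppose that $t\le\tau$ and that $g_t(z',\cdot)$ vanishes on all but finitely many children of $J'$. By (1) and (2), the restrictions of $\nu_{t'}$ to $\mathbb N$, for $t'\le t$, are all carried by one finite set. We assert that their restrictions to $\Delta$ are nonpositive, nonincreasing in $t'$, and carried by $A_{z'}$.

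This is preserved at successor steps. A generator never adds mass to an end, and it removes mass from $\{z'\}\times J'_q$ only if $q\in A_{z'}$. At a limit step, note that a nonincreasing family of nonpositive measures, each with at most $d$ atoms, is carried by one finite set. The convergence therefore takes place atom by atom, and the assertion follows.

III. Let $\operatorname{rank}J'>r$. We show that the hypothesis of II holds at $t^*$. The function $g_{t^*}(z',\cdot)$ has finitely many changes, so it is constant on the union of all but finitely many children of $J'$.

If this constant were positive, we could choose $d+1$ disjoint blocks of rank $r$ in that union. For some $t<t^*$ the function $g_t(z',\cdot)$ would be nonzero somewhere on each of them. Since $t<\tau$, it would cover none of them, and so it would have more than $d$ changes. The constant is therefore zero. By II, the measures $\nu_{t_n}$ associated with $(z',J')$ are carried by one finite subset of $\mathbb N\cup A_{z'}$.

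For $(z,J)$, the hypothesis of II holds at each $t_n$. So the restrictions of the associated measures $\nu_{t_n}$ to $\Delta$ are carried by one finite set $F\subseteq A_z$. By (1), (2) and Lemma 2.1, their restrictions to $\mathbb N$ are $a_n\delta_n$.

Given $q\notin F$, choose a subsequence along which $n\to q$ in $X$ and $y_{t_n}$ converges to some $y'\in B$. Then $(y'-y)(\{z\}\times J_q)\ge c$, which gives (i). The finite carriers found above for $(z',J')$ give (ii). ■

**PROPOSITION 2.1.** *The cone $C_A\subseteq V(K)$ has (M) if and only if $A_z\ne\Delta$ for every $z$. It has no countable obstruction.*

**PROOF.** If $A_z=\Delta$, the Dirac measures on the fibre over $z$ form an obstruction.

Let $B\subseteq V_N(K)$ be any obstruction. In Lemma 2.2(i) there are uncountably many admissible $q$, and each $y'$ serves only finitely many of them. Thus $B$ is uncountable.

Now assume also that $A_z\ne\Delta$ for all $z$. Call a set $\{z\}\times J_q$ with $(z,q)\notin A$ a *trap*, and give it the rank of $J$. Distinct traps are disjoint. Put $d=2N$ and $r_i=(N+2-i)d$. We show by induction on $i\le N+1$ that some $y\in B$ gives nonzero mass to $i$ traps of rank greater than $r_i$.

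The case $i=0$ is trivial. Given such a $y$ for some $i\le N$, apply Lemma 2.2 with $r=r_i$ and take $q\notin A_z$. By (ii), $y$ and $y'$ agree on the old traps. By (i), at least one of them gives nonzero mass to the trap $\{z\}\times J_q$, whose rank lies in $(r_{i+1},r_i]$. This completes the induction.

For $i=N+1$ we obtain a point of $B$ with more than $N$ atoms, a contradiction. ■

Existence is usually proved by showing that every point of a compact set lies below a maximal one, for the given cone or for a larger one. That approach can fail here.

**EXAMPLE 2.1.** Fix $q\in\Delta$ and let $A=\Delta\times\{q\}$, so that $C_A$ has (M). Suppose that $D\supseteq C_A$ is a pointed convex cone for which every point of every compact set lies below a maximal point of that set. Then the limit of a convergent strictly $D$-increasing sequence lies above all its terms.

Fix $z$ and identify $k$ with $\delta_{(z,k)}$. By induction on the rank, $\min J<_DJ^+$ for every block $J$. Indeed, the points $\min J_n$ increase, a subsequence of them converges to a point of $J_q$, and that point lies below $J^+$. Hence the points $\min X^\ell$ increase and converge to $\infty$. This gives $o\le_D\infty<_Do$, so no such $D$ exists. ■

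We turn to the circuit for Theorem 2.2. Identify $ba$ with the space of Radon measures on $\Omega=\beta(\mathbb N\times\mathbb N)$. The closures of the rows $\mathbb N\times\{n\}$ are clopen, and their union is a copy $E$ of $\beta\mathbb N\times\mathbb N$. The space $E$ is normal and $\Omega=\beta E$. Hence disjoint closed subsets of $E$ have disjoint closures in $\Omega$.

For $z\in\beta\mathbb N$ and $p\in\mathbb N^*=\beta\mathbb N\setminus\mathbb N$, put $(z,p)=\lim_{n\to p}(z,n)\in\Omega\setminus E$. The *fibres* $\{(z,p):p\in\beta\mathbb N\}$ are disjoint copies of $\beta\mathbb N$. For $A\subseteq\beta\mathbb N\times\mathbb N^*$, let $C_A\subseteq ba$ be the convex cone generated by
$$\delta_{(z,n+1)}-\delta_{(z,n)}\quad(z\in\beta\mathbb N,\ n\in\mathbb N),\qquad \delta_{(z,0)}-\delta_{(z,p)}\quad((z,p)\in A).$$
As before, no nontrivial positive combination of generators vanishes.

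Put $D_z=\mathbb N^*\setminus A_z$. Say that $D_z$ is *upward closed* if it contains $p$ whenever it contains the image ultrafilter $f(p)$ for some $f:\mathbb N\to\mathbb N$.

**PROPOSITION 2.2.** *Suppose that every $D_z$ is upward closed. Then $C_A\subseteq ba$ has (M) if and only if every $D_z$ is nonempty. It has no obstruction of cardinality less than $2^{\mathfrak c}$.*

**PROOF.** If $D_z=\emptyset$, the Dirac measures on the fibre over $z$ form an obstruction.

Suppose that every $D_z$ is nonempty and that $B$ is an obstruction. We may assume that $0\in B$ and that $B$ lies in the ball of radius $d$. For $g:E\to[0,\infty)$, let $\partial g$ be the atomic measure with mass $g(z,n)-g(z,n+1)$ at $(z,n)$. We construct, for $t<\omega_1$, points
$$y_t=\partial g_t-\rho_t+\sum_{s\le t,\ s\text{ limit}}\lambda_s\in B\tag{3}$$
with the following properties.

(a) The functions $g_t\ge0$ are nondecreasing in $t$, and $g_{t+1}\ne g_t$.

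(b) The $\rho_t$ are positive atomic measures on $A$, nondecreasing in $t$, with $\|\rho_t\|=\sum_zg_t(z,0)$.

(c) The $\lambda_s$ are mutually singular measures on $\Omega\setminus E$ with no atoms in $A$.

The terms of (3) are mutually singular, so their norms add up to at most $d$. It follows that
$$\sum_zg_t(z,n)\le\|\rho_t\|+\|\partial g_t\|\le d\qquad(n\in\mathbb N).\tag{4}$$
Then $\sum_{z,n}2^{-n}g_t(z,n)$ increases strictly through $\omega_1$ steps, which is the required contradiction.

Start with $y_0=0$, $g_0=0$, $\rho_0=0$. At a successor step choose $y_{t+1}\in B$ strictly above $y_t$, and write the difference as a positive combination of generators $\delta_{k'}-\delta_k$. Add each coefficient to $g_t(k')$. If $k\in A$, add it also to the mass of $\rho_t$ at $k$.

Let $t$ be a limit ordinal and $t_k\uparrow t$. Define $g_t$ and $\rho_t$ as suprema. The last two terms of (3) converge in norm along $(t_k)$. By Fatou's lemma, $\partial g_t$ has finite variation. By (4) and monotone convergence, $\partial g_{t_k}\to\partial g_t$ in norm on each row. After passing to a subsequence, we can therefore write
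$$\partial g_{t_k}=\partial g_t+\sigma_k+\eta_k,\qquad\|\eta_k\|\to0,$$
where $\sigma_k$ is carried by a nonempty finite set $F_k\subseteq E$ and each row meets at most one $F_k$. For $I\subseteq\mathbb N$, the set $F_I=\bigcup_{k\in I}F_k$ is closed in $E$.

As $I$ runs through an uncountable almost disjoint family of infinite sets, the sets $\overline{F_I}\setminus E$ are pairwise disjoint. Choose $I$ for which this set is null for all the countably many $|\lambda_s|$, $s<t$.

Let $z_0,z_1,\dots$ list the fibres that meet $F_{\mathbb N}$, and pick $p_j\in D_{z_j}$. There is a free ultrafilter $u$ of which every $p_j$ is an image. To see this, let $f_j(n)$ be the exponent of the $j$th prime in $n+1$. Any finitely many of the sets $f_j^{-1}(G)$, $G\in p_j$, have infinite intersection, so all these sets belong to one free ultrafilter. Transporting it by a bijection of $\mathbb N$ onto $I$, we may assume that $I\in u$. By upward closure, $u\in D_{z_j}$ for all $j$.

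Put $y_t=\lim_{k\to u}y_{t_k}$ and $\lambda_t=\lim_{k\to u}\sigma_k$. Then (3) holds, and
$$\operatorname{supp}\lambda_t\subseteq\bigcap_{G\in u}\overline{F_G}\subseteq\overline{F_I}\setminus E.\tag{5}$$
So $\lambda_t$ is singular to the earlier $\lambda_s$.

Suppose that $(z,p)\in\operatorname{supp}\lambda_t$. Since disjoint closed subsets of $E$ have disjoint closures, (5) gives $\{n:(z,n)\in F_G\}\in p$ for every $G\in u$. Hence $z$ is one of the $z_j$. Moreover $f(p)=u$ for any $f$ such that $f(n)=k$ whenever $(z,n)\in F_k$. Thus $p\in D_z$, and (c) holds. This completes the construction.

Finally, let $|B|<2^{\mathfrak c}$, with no assumption on the $D_z$. If $\liminf\|\sigma_k\|>0$ at a limit step, then $\lim_{k\to u}\sigma_k\ne0$ for every $u\in\mathbb N^*$. This is seen by integrating a bounded continuous function that equals the sign of $\sigma_k$ on each $F_k$. Different $u$ give disjoint supports, by the first inclusion in (5). Since $|\mathbb N^*|=2^{\mathfrak c}$, the set $B$ would be too large. So a subsequence of $(\sigma_k)$ tends to $0$ in norm, and the construction goes through with every $\lambda_t=0$. ■

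The sets $A$ that we need are defined with an existential quantifier. The next step removes that quantifier from the definition of the cone, by recording a witness in the vector itself.

We treat the two constructions together. Let $Y$ be the space containing $C_A$, and call a generator *conditional* if its presence depends on a pair in $A$. In the first construction put $W=\Delta$ and $Y'=V(W\times(\mathbb N\cup\{\infty\}))$. In the second put $W=\beta\mathbb N$ and $Y'=ba$. In both, let $v_{w,n}=2^{-n}\delta_{(w,n)}\in Y'$. These vectors are linearly independent, and together with $0$ they form a compact set $H$.

Let $R$ be a set of triples $(z,q,w)$ with $w\in W$, whose projection on the first two coordinates is $A$. Let $\widetilde C_R\subseteq Y\times Y'$ be the convex cone generated by the following vectors:

- $(c,0)$, where $c$ is an unconditional generator;
- $(c,v_{w,0})$, where $c$ is a generator conditional on $(z,q)$ and $(z,q,w)\in R$;
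- $(0,v_{w,n+1}-v_{w,n})$, where $w\in W$ and $n\in\mathbb N$.

**LEMMA 2.3.** *Let $A$ be as in Proposition 2.1 or 2.2.*

(i) *The cone $\widetilde C_R$ is pointed, and it has (M) if and only if $C_A$ does. Every obstruction for $\widetilde C_R$ projects onto an obstruction for $C_A$.*

(ii) *Suppose that $(y,y')$ is written as a positive combination of the above vectors. Then each fibre that is used contains an atom of $y$. For each conditional generator $\delta_{k'}-\delta_k$ that is used, $k$ is an atom of $y$. For each $w$ that is used, some $(w,n)$ is an atom of $y'$.*

**PROOF.** A positive combination with first coordinate zero involves only vectors of the third kind. The total mass of the second coordinate is a continuous functional, and it is negative on these vectors. This proves pointedness.

Suppose that the projection of a compact set $B$ has a maximal point $e$. Among the points of $B$ with first coordinate $e$, take one that minimizes the total mass of the second coordinate. By the same observation, it is maximal in $B$.

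Conversely, if $C_A$ fails (M), the propositions give a $z$ all of whose pairs belong to $A$. Let $B_z$ be the set of Dirac measures on the fibre over $z$. Then $B_z\times H$ is an obstruction. A point with second coordinate $v_{w,n}$ is improved by a vector of the third kind, and a point with second coordinate $0$ by one of the first two kinds.

For (ii), the part of the combination belonging to one fibre cannot vanish. A point $k$ as in the statement receives only negative mass. For a given $w$, the vector $v_{w,n}$ with the largest $n$ that occurs receives a positive coefficient. ■

**PROOF OF THEOREM 2.1.** Choose a Borel set $R\subseteq\Delta^4$, with sections $R_a$, such that
$$a\notin P\iff\exists z\ \forall q\ \exists w\quad(z,q,w)\in R_a.$$
By Proposition 2.1 and Lemma 2.3, the cone $C_a=\widetilde C_{R_a}$ has (M) exactly when $a\in P$, and it has no countable obstruction.

The disjoint union of $K$ and $W\times(\mathbb N\cup\{\infty\})$ is compact, metrizable and zero-dimensional, so it embeds in $[0,1]$. This identifies $Y\times Y'$ with a closed subspace $L$ of $V$. For $b\in B\subseteq V$, a maximal point of $B\cap(b+L)$ is maximal in $B$. Both conclusions therefore hold in $V$.

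It remains to check that the family is Borel. Fix $m$. Consider the Borel set of all $(a,y,\xi)$ in which $\xi$ lists the parameters of $m$ generators of $C_a$ and $m$ positive coefficients representing $y$. By Lemma 2.3(ii), only countably many lists of generators can occur for a given $(a,y)$. For each list, the admissible coefficients form a closed subset of $(0,\infty)^m$. So the sections over $(a,y)$ are $\sigma$-compact.

By the Arsenin–Kunugui theorem [8, Theorem 18.18], a Borel set with $\sigma$-compact sections has a Borel projection. Taking the union over $m$ completes the proof. ■

**PROOF OF THEOREM 2.2.** Write $\varphi(a)$ as $\forall U_1\exists U_2\forall U_3\,\psi(a,U_1,U_2,U_3)$, with $\psi$ elementary. Enumerate the polynomials with rational coefficients as $(\pi_n)$, and for $u\in\beta\mathbb N$ put
$$[u]=\{x\in\mathbb R:\{n:\pi_n(x)>0\}\in u\}.$$
Any prescribed signs at finitely many points are taken by infinitely many $\pi_n$. Hence every set of reals equals $[u]$ for some free $u$.

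Fix an explicit Borel bijection of $\mathbb R$ with $\mathbb N^{\mathbb N}\times\mathbb R$. Each $U\subseteq\mathbb R$ then codes a family of sets of reals $U^f$, indexed by $f\in\mathbb N^{\mathbb N}$. Define
$$(z,p,w)\in R_a\iff\forall f\in\mathbb N^{\mathbb N}\quad\neg\psi(a,[z],[f(p)],[w]^f).$$
For the projection of $R_a$, the axiom of choice gives
$$D_z=\{p\in\mathbb N^*:\exists f\ \forall U_3\ \ \psi(a,[z],[f(p)],U_3)\}.$$
This set is upward closed. It is nonempty exactly when $\exists U_2\forall U_3\,\psi(a,[z],U_2,U_3)$. By Proposition 2.2 and Lemma 2.3, the cone $C_a=\widetilde C_{R_a}$ in $ba\times ba\cong ba$ has (M) exactly when $\varphi(a)$ holds. It has no obstruction of cardinality less than $2^{\mathfrak c}$.

We check that the family is elementary. The relation $R_a$ is elementary in the ultrafilters $z,p,w$. So is the equality of a given vector with a given finite combination of generators. By Lemma 2.3(ii), every ultrafilter needed in such a combination is a coordinate projection of an atom of one of the two components of the vector.

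An atom of a finitely supported measure $\mu$ on $\Omega$ is an ultrafilter of the form
$$\{G\subseteq\mathbb N\times\mathbb N:\mu(1_{G\cap G_0})\ne0\},$$
where $G_0\subseteq\mathbb N\times\mathbb N$ separates that atom from the others. The quantifier over representations can thus be replaced by a quantifier over finitely many coefficients and sets $G_0$. This is a quantifier over reals. ■

**COROLLARY 2.1.** *No condition on convex cones in $V$ that is $\Sigma^1_3$ on every Borel family is equivalent to (M). No condition on convex cones in $ba$ that is $\Sigma^2_3$ on every elementary family is equivalent to (M). Both statements remain true if only pointed cones are considered.*

**PROOF.** There is a $\Pi^1_3$ set that is not $\Sigma^1_3$ [8, §37]. The same diagonal argument gives a $\Pi^2_3$ formula equivalent to no $\Sigma^2_3$ formula. The universal formula that it needs exists because satisfaction for elementary formulas is both $\Sigma^2_1$ and $\Pi^2_1$. Now apply Theorems 2.1 and 2.2. ■

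This rules out every criterion of the form $\forall\exists$, $\exists\forall$ or $\exists\forall\exists$ whose quantifiers range over points, sequences, continuous functionals, closed subspaces or compact sets, and whose remaining part is Borel (in $V$) or elementary (in $ba$). By Remark 2.1, condition (∗) is one of the excluded criteria.

**COROLLARY 2.2.** *There is an explicitly defined pointed Borel convex cone in $V$ that has (M) if and only if every real is constructible. There are two pointed convex cones in $ba$, defined by elementary formulas without parameters, of which one has (M) exactly when the continuum hypothesis holds and the other exactly when it fails. If ZFC is consistent, it does not decide (M) for any of these three cones.*

**PROOF.** Constructibility of a real is expressed by a parameter-free $\Sigma^1_2$ formula [7, Chapter 25]. Hence there is an arithmetical relation $R$ such that $z\in\Delta$ is non-constructible exactly when $\forall q\,\exists w\ (z,q,w)\in R$. The cone $\widetilde C_R$ from the proof of Theorem 2.1 is the first example.

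The continuum hypothesis says that $\mathbb R$ has a linear ordering in which every element has countably many predecessors. This is a $\Sigma^2_1$ statement, so Theorem 2.2 applies both to it and to its negation. The independence assertions follow from the theorems of Gödel and Cohen [7]. ■
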